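# Quickest Detection of Growing Dynamic Anomalies on Graphs: Critical Size and Critical Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

An anomaly that moves and grows in a network of $L$ sensors is to be detected with the least worst-path delay, while the mean time to false alarm is at least $\gamma$. Existing minimax solutions let the anomaly jump freely and make no use of the graph. Here the affected set is connected and moves along edges, and its trajectory is otherwise arbitrary. The value of this information is shown to have a phase transition.

On every network of bounded density in three-dimensional space, and however weak the signal, there is a critical size that does not depend on $L$. Beyond it, a recursive rule with linear cost per sample needs only $O(\log(\gamma L))$ anomalous observations. On grids of dimension four or more, a weak Gaussian anomaly has no critical size: its minimax delay is within a factor $1+\epsilon$ of the delay under free jumps, even if it grows to a constant fraction of the network. In the plane, the critical size for a mean shift $\mu$ is of order $\mu^{-2}$, and the minimax delay is determined up to absolute constants.

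## 1. Introduction

In quickest change detection (QCD), a decision maker monitors a data stream and must react to a change in its law without raising frequent false alarms. Under Lorden's minimax criterion [1], the CuSum rule is optimal when the laws before and after the change are known [2]. Asymptotic theory covers many other models [3].

Most work on QCD in sensor networks assumes that an affected sensor stays affected [4, 5]. Zou, Veeravalli, Li and Towsley [6] let such an event spread along the edges of a graph, and found that a rule ignoring the graph is already first-order optimal. Moving or propagating events with a known stochastic model are treated in [7, 8]. Rovatsos, Veeravalli, Towsley and Swami [9] studied an anomaly that moves and grows along an unknown deterministic trajectory. They proved that a mixture rule, the mixture-WD-CuSum, asymptotically minimizes the worst-path delay. For anomalies of fixed size, Rovatsos, Moustakides and Veeravalli [10] obtained exact optimality with homogeneous sensors and first-order optimality with heterogeneous ones.

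In [9, 10] the anomaly may occupy any set of the prescribed size at each instant. The edges of the network play no role, and a weak anomaly of fixed size has a delay proportional to $L$. We ask whether this price must still be paid when the anomaly is connected and moves locally. The answer depends on the dimension $D$ of the network. For a weak anomaly that gains one node per sample, and $\gamma$ a large power of $L$, the minimax delay on a grid is of order

$$\sqrt{\log L}\quad\text{if } D=2,3,\qquad\qquad (L\log L)^{1/3}\quad\text{if } D\ge4 .$$

A rough count suggests why. In a space-time cube of side $r$, a large connected anomaly shifts about $r^2$ or more of the $r^{D+1}$ observations. Their sum has squared signal-to-noise ratio of order at least $\mu^2r^{3-D}$. This count gives no test when $D=3$, and it does not exclude nonlinear tests when $D\ge4$. We settle both cases.

The closest techniques come from fixed-sample detection of a path. Arias-Castro, Candès, Helgason and Zeitouni [11] used inverse-distance weights for detection, and the unpredictable paths of [12, 13] for lower bounds. Chatterjee and Zeitouni [14] used iterated quadratic statistics to handle an unknown starting point. Our screening weights are an analogue of those in [11], and our superposition of random motions at all scales follows the idea of [13]. Arias-Castro, Candès and Durand [15] treated clusters, including time-varying ones, and noted that they could not extend their path-based lower bound to surfaces. A moving curve sweeps out a surface in space-time. Our main technical step is to construct random surfaces of this kind whose intersections have almost the same exponential moments as those of uniformly scattered sets.

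## 2. Problem Model

The sensors are the $L$ vertices of a connected graph $G$. Sensor $\ell$ reports $X_\ell[k]$ at time $k\ge1$, and $\mathcal F_k$ is generated by the reports up to time $k$. The anomaly appears at an unknown deterministic time $\nu$ and has *age* $t=k-\nu+1$ at time $k$. Its size at age $t$ is $n_t$, where

$$n_1=m,\qquad n_{t+1}-n_t\in\{0,1\},\qquad \max_t n_t=n\le L .$$

This is the growth model of [9], with each transient phase lasting at least one sample. We call $(n_t)$ the *profile*. A trajectory $S=(S_t)_{t\ge1}$ is *admissible* if, for every $t$:

- (a) $S_t$ is a connected set of $n_t$ nodes;
- (b) every node of $S_{t+1}$ lies in $S_t$ or has a neighbor in $S_t$.

Nodes may recover at any time. A pair $(\ell,k)$ is *anomalous* if $k\ge\nu$ and $\ell\in S_{k-\nu+1}$. Under $\mathbb P_\nu^S$ the observations are independent, with density $f$ at anomalous pairs and $g$ elsewhere. Under $\mathbb P_\infty$ all have density $g$. The *Gaussian model* is $g=\mathcal N(0,1)$ and $f=\mathcal N(\mu,1)$, with $\mu>0$.

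For $\gamma>1$ let $\mathcal C_\gamma=\{\tau:\mathbb E_\infty\tau\ge\gamma\}$. For a given profile, the worst-path delay and the minimax delay are

$$\mathrm{WADD}_G(\tau)=\sup_{S\text{ admissible}}\ \sup_{\nu\ge1}\ \operatorname{ess\,sup}\mathbb E_\nu^S\big[(\tau-\nu+1)^+\mid\mathcal F_{\nu-1}\big],\qquad V(G)=\inf_{\tau\in\mathcal C_\gamma}\mathrm{WADD}_G(\tau).$$

The complete graph $K_L$ gives the problem of [9], and $V(G)\le V(K_L)$ always.

For a nondecreasing function $I\ge0$, put

$$T(I)=\min\Big\{T:\sum_{t\le T}I(n_t)\ge\log\gamma\Big\},$$

with $\min\emptyset=\infty$. We write $T_0$ for $T(I)$ when $I(s)=\mu^2s^2/(2L)$.

We say that $G$ is *$D$-dimensional with density $A$* if its nodes have positions $x_\ell\in\mathbb Z^D$, at most $A$ to a site, such that $\|x_\ell-x_{\ell'}\|\le1$ for neighbors. Here and below $\|\cdot\|$ is the maximum norm. After rescaling and rounding, this covers every sensor field in $\mathbb R^D$ with bounded density and bounded edge length. Any fixed speed limit is covered by adding edges and increasing $A$.

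Lower bounds are proved on the grid $\mathbb T_M^D=(\mathbb Z/M\mathbb Z)^D$, with $L=M^D$, where two nodes are neighbors if each coordinate differs by at most one. Folding each coordinate in half shows that this grid is $D$-dimensional with density $2^D$.

## 3. Screened-Tree-CuSum Algorithm

Let $G$ be $D$-dimensional with density $A$, where $D\in\{2,3\}$. For $z=(\ell,k)$, let $Y_z$ be a fixed function of $X_\ell[k]$ with mean $0$ under $g$ and mean $\mu\in(0,1]$ under $f$, such that under both laws

$$\mathbb E\,e^{x(Y_z-\mathbb EY_z)}\le e^{x^2/2}\qquad(x\in\mathbb R).\tag{1}$$

In the Gaussian model with $\mu\le1$, take $Y_z=X_\ell[k]$. For any two distinct laws, the indicator of $\{f>g\}$ minus its mean under $g$ will do. Then $\mu$ is the total variation distance.

**Screening.** If $D=2$, put $w_z=1$. If $D=3$, fix an integer $h$, let $H=\sum_{j\le h}1/j$, and put

$$U_{(\ell,k)}=\sum_{j=1}^{\min(h,k-1)}\frac1{j^2}\sum_{\ell':\,\|x_{\ell'}-x_\ell\|\le2j}Y_{(\ell',k-j)},\qquad w_z=\mathbf 1\{U_z\ge\mu H/2\}.\tag{2}$$

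The pairs entering $U_z$ form the *cone* of $z$. Note that $w_z$ depends only on earlier observations.

**Tree.** Translate the positions into $[0,L)^D$, and place the pair $(\ell,k)$ at $(x_\ell,k-1)$. Fix an integer $R$ and let $J_0=\lceil\log_2L\rceil$. For $0\le j\le J_0$, the cubes of level $j$ are the half-open cubes of the grid of mesh $R2^j$ that contain a pair. Cubes of level $0$ are *leaves*, and every other cube has at most $16$ children. The cubes of level $J_0$, called *roots*, follow one another in time. For a parameter $\theta>0$, define

$$\Omega_Q[k]=\begin{cases}-4+\displaystyle\sum_{z=(\ell,i)\in Q,\ i\le k}w_z\big(\theta Y_z-\theta^2/2\big),& Q\text{ a leaf},\\[3mm]-4+\displaystyle\sum_{Q'\text{ child of }Q}\Omega_{Q'}[k]^+,&\text{otherwise}.\end{cases}\tag{3}$$

This is the usual recursion for pruning a dyadic tree [16].

**Stopping.** Let $Q(k)$ be the root containing the pairs at time $k$, and let $k^\circ$ be the largest multiple of $R2^{J_0}$ smaller than $k$. With $W[0]=0$, put

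$$W[k]=W[k^\circ]^++\Omega_{Q(k)}[k],\qquad\tau_W=\inf\{k:W[k]\ge\log2\gamma\}.\tag{4}$$

**Parameters.** We have not optimized constants. Let $C_0=320000$ and $\theta=8C_0/(\mu R^2)$. If $D=2$, take $R=\lceil32C_0^2A/\mu^2\rceil$. If $D=3$, take the least $h$ for which

$$p:=\exp\Big(-\frac{\mu^2H}{1000A}\Big)\le\frac{\mu^2}{640C_0^2A},\qquad\text{and then}\qquad R=\Big\lceil\frac{400\sqrt{C_0A}\,h^2}{\mu}\Big\rceil.\tag{5}$$

In this case $\log R=O(A\mu^{-2}\log(2A/\mu))$.

The rule uses neither $m$, nor $n$, nor the profile. At each time only the cubes containing that time are updated. Since $G$ is connected, there are $O(L2^{-j}+1)$ of them at level $j$. For fixed $A$ and $\mu$, the work per sample and the memory are therefore $O(L)$.

## 4. Main Results

We state three lemmas and then the theorems that follow from them. Complete proofs are in the Appendix. The first lemma controls $W$ before and after the change.

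**Lemma 1.** *For the statistic (2)–(4):*

*i) $\mathbb E_\infty e^{W[k]}\le1$ for all $k$.*

*ii) Let $k_0\ge0$ and $T\ge R$ be multiples of $R$, and let $k_1=k_0+R+T$. Suppose the anomaly is present with size at least $R$ from time $k_0+1$ on. Suppose also that at least $R^2\log(4\gamma L)$ anomalous pairs have times in $(k_0+R,k_1]$. Then $W[k_1]\ge\log2\gamma$ on an event of probability at least $1/2$ that is determined by the observations at times in $(k_0,k_1]$.*

*Proof sketch.* By (a) and (b), the $v$ anomalous pairs of such a time interval are covered by a forest with $O(v/R^2+\log L)$ cubes. In dimension three, the mean of $U_z$ at an anomalous pair and its variance both grow like $\log h$. Screening therefore keeps most of the anomaly and only an arbitrarily small fraction of the background. This gain pays for the forest.

The second lemma shows that a connected, locally moving anomaly can imitate a scattered one. Note that $n_t^2/L$ is the mean overlap of two independent uniform sets of size $n_t$.

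**Lemma 2.** *For $D\ge2$ and $\delta\in(0,1)$ there are $c,C>0$, depending only on $D$ and $\delta$, with the following property. Let $0<\lambda\le c$ and $n\le cL$. If $D=3$, assume also that $n\le\exp(c\lambda^{-1/5})$. Then there is a law on the admissible trajectories of $\mathbb T_M^D$ such that two independent samples $S,S'$ satisfy, for every $T$,*

$$\log\mathbb E\exp\Big(\lambda\sum_{t\le T}|S_t\cap S'_t|\Big)\le(1+\delta)\lambda\sum_{t\le T}\frac{n_t^2}{L}+\mathbf 1\{D=2\}\,C\lambda^2\sum_{t\le T}n_t\mathbf 1\{n_t>c/\lambda\}.\tag{6}$$

*Proof sketch.* The anomaly is a segment of a helix with badly approximable direction. Independent random fields at all dyadic scales bend the helix and slide the segment along it. We integrate out the scales from fine to coarse. Scale $r$ multiplies $\lambda$ by roughly $\exp(\lambda r^{3-D})$, and these factors have a finite product when $D\ge4$.

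The third lemma turns overlap bounds into delay bounds. It combines the argument of Lai [3] with the second moment method.

**Lemma 3.** *In the Gaussian model, let $S,S'$ be independent and identically distributed admissible trajectories on $G$. For an integer $T\ge1$ put*

$$v_T=\frac{\mu^2}{L}\sum_{t\le T}n_t^2,\qquad\Gamma_T=\log\mathbb E\exp\Big(\mu^2\sum_{t\le T}|S_t\cap S'_t|\Big)-v_T .$$

*Then for every $x>0$,*

$$V(G)\ge(T+1)(1-\sqrt q),\qquad\text{where}\quad\log q=\Gamma_T+\frac x2v_T-\frac{x}{1+x}\log\frac\gamma T .$$

**Theorem 1 (dimension at most three).** *Let $G$ be $D$-dimensional with density $A$, where $D\in\{2,3\}$. Let $f$ and $g$ be any two distinct laws, and let $R=R(D,A,\mu)$ be as in Section 3. Then $\tau_W\in\mathcal C_\gamma$, and for every profile*

$$\mathrm{WADD}_G(\tau_W)\le2T^*+5R,\qquad T^*=\min\Big\{T:\sum_{t\le T}n_t\mathbf 1\{n_t\ge R\}\ge R^2\log(4\gamma L)\Big\}.$$

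**Theorem 2 (when the graph does not help).** *For $D\ge2$ and $\epsilon\in(0,1)$ there are $c,C>0$, depending only on $D$ and $\epsilon$, such that the following holds in the Gaussian model whenever $\mu\le c$ and $\gamma\ge(L/\mu^2)^C$.*

*i) For every $L$ and every profile, $(1-\epsilon)(T_0-1)\le V(K_L)\le(1+\epsilon)(T_0+1)$.*

*ii) The same two bounds hold for $V(\mathbb T_M^D)$ for every profile with $n\le\min\{cL,n_*\}$, where*

$$n_*=\begin{cases}c\mu^{-2},&D=2,\\ \exp(c\mu^{-2/5}),&D=3,\\ \infty,&D\ge4.\end{cases}$$

**Theorem 3 (the plane).** *For $a>0$ let*

$$I_a(s)=\frac{\mu^2s^2}{L}+\mu^4s\,\mathbf 1\{s\ge a\mu^{-2}\}.$$

*There are absolute constants $c,C>0$ such that, in the Gaussian model with $\mu\le c$ and $\gamma\ge(L/\mu^2)^C$, every profile with $m=1$ and $n\le cL$ satisfies*

$$c\,T(I_c)\le V(\mathbb T_M^2)\le C\,T(I_C).$$

*The upper bound is attained by one rule that does not depend on the profile.*

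## 5. Examples and Discussion

Consider the Gaussian model with a small fixed $\mu$. Let $\gamma=L^a$ for a large fixed $a$, let $n_t=\min\{t,\lfloor cL\rfloor\}$, and let $L\to\infty$. The minimax delays are as follows.

| Network | Minimax delay |
|---|---|
| $\mathbb T_M^2$ and $\mathbb T_M^3$ | $\Theta(\sqrt{\log L})$ |
| $\mathbb T_M^D$ with $D\ge4$, and $K_L$ | $(1\pm\epsilon)(6L\log\gamma/\mu^2)^{1/3}$ |

The lower bound in the first row is Lemma 3 with $x=1$ and a deterministic trajectory. It holds even for a detector that is told the trajectory. Thus in two and three dimensions, not knowing the trajectory costs only a factor depending on $\mu$.

The mixture-WD-CuSum has the same delay on every trajectory [9], so on any graph its delay is at least $V(K_L)$. In the first row it is therefore far from optimal. For $D\ge4$, Theorem 2 and the main theorem of [9] show that it stays within a factor $1+O(\epsilon)$ of optimal in the asymptotic regime of that paper.

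In the plane, the information per sample jumps from order $\mu^2s^2/L$ to order at least $\mu^4s$ when the size $s$ passes a threshold of order $\mu^{-2}$. On a large network, growth through this threshold changes the rate by a factor proportional to $L$.

Theorem 2(ii) needs a weak signal. By (b), each anomalous node ends a walk of anomalous nodes, and there are at most $L3^{DT}$ walks of length $T$. If $\mu^2>2D\log3$, scanning these walks gives delay $O(\log(\gamma L))$ in any dimension.

We have not determined the order of the critical size in dimension three. It lies between $\exp(c\mu^{-2/5})$ and $\exp(C\mu^{-2}\log(1/\mu))$, so it is finite but exceeds every power of $1/\mu$. The sharp constants in Theorem 3 also remain open.

## 6. Appendix

Two elementary facts are used repeatedly.

- **(F1)** If the alarm condition of a rule has $\mathbb P_\infty$-probability at most $1/(2\gamma)$ at each time, the rule is in $\mathcal C_\gamma$. Indeed, $\mathbb E_\infty\tau\ge\sum_{k\ge0}(1-k/(2\gamma))^+\ge\gamma$.
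- **(F2)** If $I$ is nondecreasing, then $T^{-1}\sum_{t\le T}I(n_t)$ is nondecreasing in $T$.

### Proof of Lemma 1

A *forest* at time $k$ is a set $\mathcal T$ of cubes, closed under taking parents, whose roots are consecutive and end with $Q(k)$. Let $\Pi(\mathcal T)$ be the set of pairs that lie in its cubes of level $0$ and have time at most $k$. Unrolling (3) and (4) gives

$$W[k]=\max_{\mathcal T}\Big\{\sum_{z\in\Pi(\mathcal T)}w_z(\theta Y_z-\theta^2/2)-4|\mathcal T|\Big\}.\tag{7}$$

**i)** Each $w_z\in\{0,1\}$ is determined by the past. By (1) and successive conditioning, the exponential of the sum in (7) has $\mathbb P_\infty$-mean at most one. Hence $\mathbb E_\infty e^{W[k]}\le\sum_{\mathcal T}e^{-4|\mathcal T|}$.

The total weight of the subtrees rooted at any given cube is at most $1/16$. This follows by induction on the level, since $e^{-4}(1+1/16)^{16}\le e^{-3}\le1/16$. Summing over the number of roots gives $\sum_{\mathcal T}e^{-4|\mathcal T|}\le\sum_{i\ge1}16^{-i}\le1$.

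**ii)** Let $\Sigma$ be the set of anomalous pairs with times in $(k_0+R,k_1]$, and let $v=|\Sigma|$. Sizes do not decrease and $T\ge R$, so at most $2v$ anomalous pairs have times in $(k_0,k_1]$.

Let $(\ell,k)\in\Sigma$ and $1\le j,r\le R$. By (b), some node within graph distance $j$ of $\ell$ is anomalous at time $k-j$. By (a), at least $r$ nodes anomalous at that time lie within distance $r-1$ of that node. Therefore

$$\#\{\ell':(\ell',k-j)\text{ anomalous},\ \|x_{\ell'}-x_\ell\|\le j+r\}\ge r.\tag{8}$$

*Size of the forest.* Let $\mathcal T$ consist of all cubes that meet $\Sigma$. It is a forest at time $k_1$. Let $s$ be its number of leaves. By (8) with $r=R$, each leaf has at least $R^2$ of the at most $2v$ anomalous pairs within distance $2R$. A pair is within distance $2R$ of at most $5^4$ leaves. Hence $s\le1250v/R^2$.

By (a) and (b), the leaves form a connected set when touching leaves are declared adjacent. A walk around a spanning tree lists them in a sequence of at most $2s$ terms. Any $2^j$ consecutive terms meet at most $16$ cubes of level $j$. So $|\mathcal T|\le\sum_{j\le J_0}16(2s2^{-j}+1)\le64s+16(J_0+1)$. With $\Pi=\Pi(\mathcal T)$, we obtain

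$$4|\mathcal T|\le C_0(v/R^2+\log2L),\qquad|\Pi|\le sAR^{D+1}\le C_0AR^{D-1}v.\tag{9}$$

All times in $\Pi$ lie in $(k_0+R,k_1]$, because both endpoints are multiples of $R$.

*Effect of screening.* Write $w(\Sigma)$ and $w(\Pi)$ for the sums of $w_z$ over these sets. We claim that, with probability at least $0.8$,

$$w(\Sigma)\ge v/2\qquad\text{and}\qquad w(\Pi)\le\frac{\mu^2R^2v}{32C_0}.\tag{10}$$

For $D=2$ this holds surely, by (9) and the choice of $R$.

Let $D=3$. Layer $j$ of a cone has at most $125Aj^3$ pairs. Thus $U_z-\mathbb EU_z$ is sub-Gaussian with variance parameter $125AH$, and each one-sided deviation of size $\mu H/2$ has probability at most $p$.

If $z\in\Sigma$, then (8) with $r=j\le h\le R$ gives $\mathbb EU_z\ge\mu H$, so $\mathbb P(w_z=0)\le p$. If the cone of $z$ contains no anomalous pair, then $\mathbb P(w_z=1)\le p$. Each pair lies in at most $125Ah^4$ cones, so at most $250Ah^4v$ elements of $\Pi$ have an anomalous pair in their cone. By (9) and (5),

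$$\mathbb E[v-w(\Sigma)]\le pv\le\frac v{20},\qquad\mathbb E\,w(\Pi)\le(C_0AR^2p+250Ah^4)v\le\frac{\mu^2R^2v}{320C_0}.$$

Markov's inequality now gives (10).

*Conclusion.* Put $\xi_z=Y_z-\mathbb EY_z$. By (1) and successive conditioning, $\exp(-\theta\sum_\Pi w_z\xi_z-\theta^2w(\Pi)/2)$ has mean at most one. So, outside an event of probability $e^{-3}$,

$$\theta\sum_{z\in\Pi}w_z\xi_z\ge-\theta^2w(\Pi)/2-3.$$

This inequality and (10) hold together with probability greater than $1/2$, and they involve only observations at times in $(k_0,k_1]$. When they hold, (7) and (9) give

$$\begin{aligned}W[k_1]&\ge\theta\mu\,w(\Sigma)-\theta^2w(\Pi)-3-4|\mathcal T|\\&\ge(4-2-1)\,C_0v/R^2-C_0\log2L-3\ \ge\ C_0\log2\gamma-3\ \ge\ \log2\gamma.\qquad\blacksquare\end{aligned}$$

### Proof of Lemma 2

Put $N=D-1$. Fix $\eta\in(0,1/4]$ so small that $\kappa=(1+\eta)^2(1-\eta)^{-N}$ satisfies $\kappa(1+\eta)^3\le1+\delta$. The letter $C$ denotes constants depending only on $D$ and $\delta$.

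**Step 1: a counting estimate.** Badly approximable vectors exist [17, Ch. II]. That is, there are $\alpha\in[-1/2,1/2]^N$ and $c_0>0$ such that

$$\|i\alpha-\mathbf p\|\ge c_0|i|^{-1/N}\qquad(i\in\mathbb Z\setminus\{0\},\ \mathbf p\in\mathbb Z^N).\tag{11}$$

We claim that, for any set $\mathcal I$ of $\omega\ge1$ consecutive integers and any axis-parallel cube $\mathcal K\subset\mathbb R^N$ of side $s$,

$$\#\{(i,\mathbf p)\in\mathcal I\times\mathbb Z^N:M(i\alpha-\mathbf p)\in\mathcal K\}\le(1+\eta)\,\omega(s/M)^N+C.\tag{12}$$

Put $x=s/M$. If $x>\omega$, the count is at most $\omega(x+1)^N$. This is at most $(1+\eta)\omega x^N$ for large $x$, and is bounded otherwise.

If $x\le\omega$, put $y=(\omega/x)^{1/D}\ge1$. The points $(iy^{-N},\,y(i\alpha-\mathbf p))$ form a lattice of covolume one in $\mathbb R^D$. By (11), its nonzero vectors have norm at least $\min\{1,c_0^{N/D}\}$. Minkowski's second theorem [17, Ch. IV] bounds the product of the successive minima by a constant times the covolume. Hence all the minima are at most $C$, and so is the diameter of the Voronoi cell. The points being counted lie in a cube of side $(\omega x^N)^{1/D}$. Comparing volumes bounds their number by $((\omega x^N)^{1/D}+C)^D$, which gives (12).

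**Step 2: the random trajectory.** Let $J\ge0$ be an integer to be chosen in Step 5, with $J=0$ if $D\ge4$. With $a=\eta/(3(D+1))$, put

$$a_j=\begin{cases}a(1+|j-J|)^{-2},&D\ne3,\\ a(J+1)^{-1}(1+(j-J)^+)^{-2},&D=3,\end{cases}\qquad r_j=2^j,\qquad\beta_j=a_jr_j .$$

Then $(D+1)\sum_{j\ge0}a_j\le\eta$, $\beta_0\le1$, $\beta_j\le8\beta_{j-1}$, and $\beta_j\to\infty$. Let $B=B(D,\delta)\ge1$ be a constant to be chosen in Step 3. We use the levels from $0$ up to the first $j$ with $\beta_j\ge BM$.

At level $j$, cut each circle of $(\mathbb R/M\mathbb Z)^D$ into $\max\{1,\lfloor M/r_j\rfloor\}$ equal arcs, and cut the time axis at the multiples of $r_j$. This partitions space-time into half-open *cells*. Each side of a cell is shorter than $2r_j$, and it has length at least $r_j$ unless it is a whole circle.

Give the vertices of this grid independent uniform values in $[0,\beta_j]^N$, and let $\phi_j$ be their multilinear interpolation. Independently, give the multiples of $r_j$ independent uniform values in $[0,\beta_j]$, and let $\psi_j(t)$ be their linear interpolation. Different levels are independent.

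Both $\phi_j$ and $\psi_j$ are $a_j$-Lipschitz in each coordinate. (With a single arc, $\phi_j$ is constant in space.) So $\phi=\sum_j\phi_j$ and $\psi=\sum_j\psi_j$ are $\eta$-Lipschitz. We regard $\phi(u,y,t)$ as an $M$-periodic function of $u\in\mathbb R$ and $y\in\mathbb R^N$. Taking integer parts coordinatewise, define

$$\sigma_t=\psi(t)-t/2,\qquad\mathcal U_t=\mathbb Z\cap[\sigma_t,\sigma_t+n_t),$$

$$\pi(u,t)=\big(u,\lfloor\alpha u+\phi(u,\alpha u,t)\rfloor\big)\bmod M,\qquad S_t=\{\pi(u,t):u\in\mathcal U_t\}.$$

We check admissibility. If $u$ and $t$ each change by at most one, then $\alpha u+\phi(u,\alpha u,t)$ changes by at most $1/2+\eta<1$. So $\pi(u,t)$ stays put or moves to a neighbor, and $S_t$ is connected. Also $\sigma_{t+1}-\sigma_t\in[-1,0]$ and $n_{t+1}\le n_t+1$. Hence each element of $\mathcal U_{t+1}$ is within one of an element of $\mathcal U_t$, which gives (b).

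Finally, suppose that distinct $u,u'\in\mathcal U_t$ give the same node. Then $u-u'=iM$ with $0<|i|<n/M$. For some $\mathbf p$, the map $y\mapsto y+\phi(u,y,t)$ sends $\alpha u-M\mathbf p$ and $\alpha u'$ to points less than one apart. This map multiplies distances by at least $1-\eta\ge1/2$. By (11), the two original points are at least $c_0(L/n)^{1/N}$ apart. If $c\le(c_0/2)^N$, this distance is at least $2$, a contradiction. Thus $|S_t|=n_t$.

**Step 3: conditional overlaps.** Fix any realization of the independent copy, and mark its ingredients with primes. All bounds below are uniform in this realization. Let $\omega_t(u)\le\lceil n_t/M\rceil\le M^N$ be the number of elements of $\mathcal U'_t$ congruent to $u$ modulo $M$. For $j\ge-1$, let $\mathcal G_j$ be generated by the unprimed variables of levels greater than $j$. Put

$$p_j(u,t)=\mathbb P(u\in\mathcal U_t\mid\mathcal G_j),\qquad q_j(u,t)=\mathbb P(\pi(u,t)\in S'_t\mid\mathcal G_j).$$

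Since $\phi$ and $\psi$ are independent,

$$Z_j(t):=\mathbb E\big[|S_t\cap S'_t|\ \big|\ \mathcal G_j\big]=\sum_up_j(u,t)q_j(u,t).$$

Also $\sum_up_j(u,t)=n_t$. We show that, for $j\ge0$,

$$q_j(u,t)\le\big(\kappa\,\omega_t(u)M^{-N}+C\beta_j^{-N}\big)\mathbf 1\{\omega_t(u)>0\},\tag{13}$$

$$\sum_up_j(u,t)\,\omega_t(u)\le n_t^2\,(1/M+2/\beta_j).\tag{14}$$

Some vertex of level $j$ has interpolation weight at least $2^{-D-1}$ at $(u,\alpha u,t)$. Condition on all other variables. Then $\zeta=\alpha u+\phi(u,\alpha u,t)$ is uniform on a cube of side $s\ge2^{-D-1}\beta_j$. The event $\pi(u,t)\in S'_t$ requires $\lfloor\zeta\rfloor=\lfloor y+\phi'(u,y,t)\rfloor$ for some $y=\alpha u'-M\mathbf p$ with $u'\in\mathcal U'_t$ and $u'\equiv u \pmod M$.

Each pair $(u',\mathbf p)$ contributes probability at most $s^{-N}$. It contributes only if $y+\phi'(u,y,t)$ lies in a fixed cube of side $s+2$, and such $y$ lie in a cube of side $(s+2)/(1-\eta)$. Now (12), the inequality $(s+2)^N\le(1+\eta)s^N+C$, and $\omega_t(u)\le M^N$ give (13). Its constant does not depend on $B$.

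Similarly, given all but one suitably chosen variable of $\psi_j$, the shift $\sigma_t$ is uniform on an interval of length at least $\beta_j/2$. So $\lceil\sigma_t\rceil$ falls in any given residue class with probability at most $1/M+2/\beta_j$. The left side of (14) is the conditional expected number of pairs $(i,u')$ with $0\le i<n_t$, $u'\in\mathcal U'_t$ and $\lceil\sigma_t\rceil+i\equiv u'$. This proves (14).

Define

$$\rho_t=\min\{M,(L/n_t)^{1/N}\}\ge1,\qquad j_t=\min\{j\ge0:\beta_j\ge B\rho_t\}.$$

We claim that, for $B$ large enough,

$$Z_{j_t}(t)\le\kappa(1+\eta)^2n_t^2/L.\tag{15}$$

- If $n_t\ge M/\eta$, then $\omega_t(u)\le(1+\eta)n_t/M$ and $\beta_{j_t}^{-N}\le B^{-N}n_t/L$. So (13) gives $q_{j_t}\le\kappa(1+\eta)^2n_t/L$, and (15) follows.
- If $n_t<M/\eta$, then $\beta_{j_t}\ge B\eta M$. So (13) gives $q_{j_t}\le\kappa(1+\eta)\omega_t(u)M^{-N}$, while the right side of (14) is at most $(1+\eta)n_t^2/M$. Again (15) follows.

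For the lower levels, note that $\lceil n_t/M\rceil M^{-N}\le2\rho_t^{-N}$. Hence (13) gives

$$q_j(u,t)\le C\beta_j^{-N}\mathbf 1\{\omega_t(u)>0\}\qquad(0\le j<j_t).\tag{16}$$

Let $e_t=\min\{j_t,J\}$ if $D=2$ and $n_t>2^J$, and let $e_t=j_t$ otherwise. By (15) and (16), surely

$$Z_{e_t}(t)\le\bar Z(t):=\kappa(1+\eta)^2\frac{n_t^2}L+\mathbf 1\{D=2,\ n_t>2^J\}\,C2^{-J}n_t.\tag{17}$$

**Step 4: integrating out one level.** Let $\mathcal A_j=\{1\le t\le T:e_t\ge j\}$. For $t\in\mathcal A_j$,

$$\beta_j\le8B\rho_t,\qquad q_{j-1}(u,t)\le C\beta_j^{-N}\mathbf 1\{\omega_t(u)>0\}.\tag{18}$$

For $j\ge1$ this follows from $j-1<j_t$ and (16). For $j=0$ it follows from $\beta_0\le1$.

For a cell $Q$ of level $j$, put

$$F_Q=\sum_{t\in\mathcal A_j}\ \sum_{u:\,(u,\alpha u,t)\in Q}p_{j-1}(u,t)\,q_{j-1}(u,t),$$

so that $\sum_QF_Q=\sum_{t\in\mathcal A_j}Z_{j-1}(t)$.

*The terms are bounded.* A cell contains $r_j$ integer times and at most $2r_j$ residues of $u$. Fix a time $t\in\mathcal A_j$ and a residue. By (12) and (18), at most $C(r_j/\rho_t)^N+C\le Ca_j^{-N}$ elements $u$ of $\mathcal U_t$ have this residue and satisfy $(u,\alpha u,t)\in Q$. This holds for every position of $\mathcal U_t$, so it also bounds the corresponding sum of $p_{j-1}(u,t)$. With (18), we get

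$$F_Q\le Cr_j^2a_j^{-N}\beta_j^{-N}=Cr_j^{3-D}a_j^{-2N}.\tag{19}$$

Now let $D\le3$ and $j>J$. Then $n_t\le2^J$ for $t\in\mathcal A_j$. For $D=2$ this follows from the definition of $e_t$, and for $D=3$ we will choose $J$ with $n\le2^J$. By (18), by (14) at level $j-1$, and since $\rho_t\le M$,

$$F_Q\le Cr_j\beta_j^{-N}\,4^J\beta_j^{-1}=C4^Jr_j^{-N}a_j^{-D}.\tag{20}$$

Let $y_j$ be the right side of (20) when $D\le3$ and $j>J$, and the right side of (19) otherwise.

*Each variable affects few terms.* Given $\mathcal G_j$, the $F_Q$ are functions of the independent variables of level $j$. A variable of $\phi_j$ affects at most $2^{D+1}$ of them.

For $\psi_j$, put $\tilde\sigma_t=\sum_{i>j}\psi_i(t)-t/2$. This is $\mathcal G_j$-measurable, and $0\le\sigma_t-\tilde\sigma_t\le r_j$. So $p_{j-1}(u,t)$ does not depend on $\psi_j$ unless $u$ is within $r_j$ of $\tilde\sigma_t$ or of $\tilde\sigma_t+n_t$. Both of these points move by at most one per time step, and one variable of $\psi_j$ acts only on a time interval of length $2r_j$. The points $(u,\alpha u,t)$ that it affects therefore lie in two sets of diameter at most $Cr_j$, which meet a bounded number of cells. In all, each variable affects at most $\Lambda=\Lambda(D)$ of the $F_Q$.

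Finner's inequality [18] states the following. If nonnegative random variables $G_Q$ are functions of independent variables, each of which enters at most $\Lambda$ of them, then $\mathbb E\prod_QG_Q\le\prod_Q(\mathbb EG_Q^\Lambda)^{1/\Lambda}$. We apply it conditionally on $\mathcal G_j$, with $G_Q=e^{xF_Q}$ and $x>0$. Since $0\le F_Q\le y_j$, we have $e^{\Lambda xF_Q}\le1+\Lambda xe^{\Lambda xy_j}F_Q$. Therefore

$$\mathbb E\Big[\exp\Big(x\sum_{t\in\mathcal A_j}Z_{j-1}(t)\Big)\ \Big|\ \mathcal G_j\Big]\le\exp\Big(xe^{\Lambda xy_j}\sum_{t\in\mathcal A_j}Z_j(t)\Big).\tag{21}$$

**Step 5: iteration.** Put $\lambda_{-1}=\lambda$ and $\lambda_j=\lambda_{j-1}\exp(\Lambda\lambda_{j-1}y_j)$. Suppose that

$$2\Lambda\lambda\sum_jy_j\le\log(1+\eta).\tag{22}$$

Then $\lambda_j\le(1+\eta)\lambda$ for all $j$, by induction.

Start from $Z_{-1}(t)=|S_t\cap S'_t|$ and $\mathcal A_0=\{1,\dots,T\}$. Apply (21) with $x=\lambda_{j-1}$ for $j=0,1,\dots$. After level $j$, replace each term with $e_t=j$ by its deterministic bound (17). The remaining terms are those in $\mathcal A_{j+1}$, and none remain after the last level. Hence

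$$\mathbb E\Big[\exp\Big(\lambda\sum_{t\le T}|S_t\cap S'_t|\Big)\ \Big|\ \phi',\psi'\Big]\le\exp\Big((1+\eta)\lambda\sum_{t\le T}\bar Z(t)\Big).\tag{23}$$

It remains to arrange (22). None of the constants above depends on $J$. Let $c_1=c_1(D,\delta)$ be sufficiently small.

- If $D\ge4$, then $\sum_jy_j\le C\sum_j2^{-j}(1+j)^{4N}\le C$. So (22) holds for small $\lambda$.
- If $D=3$, then $\sum_jy_j\le C(J+1)^5+C(J+1)^3\sum_{i\ge1}4^{-i}(1+i)^6\le C(J+1)^5$. Take $J+1=\lfloor c_1\lambda^{-1/5}\rfloor$. For small $c$, the hypotheses give $J\ge0$ and $n\le2^J$.
- If $D=2$, then $\sum_jy_j\le C2^J\sum_{i\ge0}2^{-i}(1+i)^4\le C2^J$. Take the largest $J$ with $2^J\le c_1/\lambda$. For $c\le c_1/2$, we have $J\ge0$, $2^J>c/\lambda$ and $2^{-J}\le C\lambda$.

In each case (22) holds. Averaging (23) and using $\kappa(1+\eta)^3\le1+\delta$ gives (6). $\blacksquare$

### Proof of Lemma 3

Let $\tau\in\mathcal C_\gamma$. There is a $\nu$ with $\mathbb P_\infty(\tau\ge\nu)>0$ and $\mathbb P_\infty(\tau<\nu+T\mid\tau\ge\nu)\le T/\gamma$. This is trivial if $T\ge\gamma$. If $T<\gamma$ and no such $\nu$ existed, we would have $\mathbb P_\infty(\tau>iT)<(1-T/\gamma)^i$ for all $i\ge1$, and so $\mathbb E_\infty\tau<\gamma$.

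Let $\mathcal E=\{\tau<\nu+T\}$. Consider three laws on $\mathcal F_{\nu+T-1}$, each conditioned on $\{\tau\ge\nu\}\in\mathcal F_{\nu-1}$:

- $P_0$ has no change;
- $P_1$ gives every sensor the mean $\mu n_t/L$ at time $\nu+t-1$;
- $P_2$ is the average of $\mathbb P_\nu^S$ over $S$.

They agree on $\mathcal F_{\nu-1}$, so their likelihood ratios involve only the last $T$ samples. Gaussian integration gives

$$\int\Big(\frac{dP_1}{dP_0}\Big)^{1+x}dP_0=e^{x(1+x)v_T/2},\qquad\int\Big(\frac{dP_2}{dP_1}\Big)^2dP_1=e^{\Gamma_T}.$$

The second identity uses $\langle\mathbf 1_{S_t}-n_t/L,\ \mathbf 1_{S'_t}-n_t/L\rangle=|S_t\cap S'_t|-n_t^2/L$. By the Cauchy–Schwarz and Hölder inequalities,

$$P_2(\mathcal E)^2\le e^{\Gamma_T}P_1(\mathcal E)\le e^{\Gamma_T}e^{xv_T/2}(T/\gamma)^{x/(1+x)}=q.$$

Finally, $\mathrm{WADD}_G(\tau)\ge\mathbb E_\nu^S[\tau-\nu+1\mid\tau\ge\nu]$ for each $S$. Averaging over $S$ gives $\mathrm{WADD}_G(\tau)\ge(T+1)(1-P_2(\mathcal E))$. $\blacksquare$

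### Proof of Theorem 1

Lemma 1(i), Markov's inequality and (F1) give $\tau_W\in\mathcal C_\gamma$.

Assume $T^*<\infty$, and fix $S$ and $\nu$. Let $t_R$ be the first age with $n_t\ge R$. Let $k_0$ be the least multiple of $R$ with $k_0\ge\nu+t_R-2$. Let $T$ be $T^*-t_R+1$ rounded up to a multiple of $R$.

Divide the times after $k_0$ into rounds of length $R+T$. Sizes do not decrease, so Lemma 1(ii) applies to every round. The resulting events are independent of each other and of $\mathcal F_{\nu-1}$. The expected number of rounds until one of them occurs is at most two. The conditional expected delay is thus at most

$$t_R+R+2(T^*-t_R+2R)\le2T^*+5R.\qquad\blacksquare$$

### Proof of Theorem 2

It suffices to take $\epsilon<1/5$ and prove the bounds with $5\epsilon$ in place of $\epsilon$. Taking $c\le1/2$ and $C$ large makes $\gamma$ as large as needed in terms of $\epsilon$. It also ensures that $T_0\le1+2L\mu^{-2}\log\gamma\le\gamma^\epsilon$.

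*Upper bounds.* Put $\bar X[k]=L^{-1/2}\sum_\ell X_\ell[k]$ and $T=\lceil(1+\epsilon)T_0\rceil$. Stop at the first $k\ge T$ with

$$\Big(\sum_{t\le T}n_t^2\Big)^{-1/2}\sum_{t\le T}n_t\bar X[k-T+t]\ge\sqrt{2\log\gamma}.$$

A standard normal variable exceeds $y\ge0$ with probability at most $e^{-y^2/2}/2$. So this rule is in $\mathcal C_\gamma$ by (F1).

At the times $k=\nu-1+iT$, $i\ge1$, the statistics are independent of each other and of $\mathcal F_{\nu-1}$. For any trajectory their means are at least $\sqrt{v_T}$, and $v_T\ge2(1+\epsilon)\log\gamma$ by (F2). For large $\gamma$, each misses the threshold with probability at most $\epsilon$. Hence, for every $G$,

$$V(G)\le V(K_L)\le T/(1-\epsilon)\le(1+5\epsilon)(T_0+1).$$

*Lower bounds.* Put $\delta=\epsilon^2/2$. In both parts there is a law on trajectories with $\Gamma_T\le\delta v_T$ for all $T$.

- For part (ii), this is Lemma 2 with $\lambda=\mu^2$.
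- For part (i), draw the sets $S_t$ independently and uniformly. Then $|S_t\cap S'_t|$ is hypergeometric, and its exponential moments are at most those of the corresponding binomial variable [19]. So $\Gamma_T+v_T\le(e^{\mu^2}-1)\sum_{t\le T}n_t^2/L\le(1+\delta)v_T$ for small $\mu$.

Take $T=\lfloor(1-4\epsilon)(T_0-1)\rfloor$. If $T=0$, the claim follows from $V\ge1$. Otherwise (F2) gives $v_T\le2(1-4\epsilon)\log\gamma$. Lemma 3 with $x=\epsilon$ then has

$$\frac{\log q}{\log\gamma}\le\epsilon^2+\epsilon(1-4\epsilon)-\frac{\epsilon(1-\epsilon)}{1+\epsilon}\le-\epsilon^2 .$$

For large $\gamma$ we get $\sqrt q\le\epsilon$. Therefore $V\ge(1-\epsilon)(T+1)\ge(1-5\epsilon)(T_0-1)$. $\blacksquare$

### Proof of Theorem 3

As before, we may assume that $\gamma$ is large, that $\gamma\ge L$, and that $T_0\le\sqrt\gamma$.

*Lower bound.* Lemma 2 with $\delta=1/2$ and $\lambda=\mu^2$ gives $\Gamma_T+v_T\le C_1\sum_{t\le T}I_c(n_t)$ for an absolute constant $C_1\ge1$. Take $T=\lfloor(T(I_c)-1)/(8C_1)\rfloor$, which is at most $\sqrt\gamma$.

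If $T\ge1$, then (F2) gives $\Gamma_T+v_T\le\frac18\log\gamma$. So Lemma 3 with $x=1$ has $q\le\gamma^{-1/8}\le1/4$, and $V\ge(T+1)/2$. This last bound also holds if $T=0$. It implies $V\ge T(I_c)/(32C_1)$.

*Upper bound.* Run $\tau_W$ with $2\gamma$ in place of $\gamma$. In addition, stop at time $k$ if, for some $1\le r\le k$,

$$r^{-1/2}\sum_{i=k-r+1}^k\bar X[i]\ge\sqrt{2\log(4\gamma r^2)}.\tag{24}$$

At each time, the combined alarm probability under $\mathbb P_\infty$ is at most $1/(4\gamma)+\sum_r1/(8\gamma r^2)\le1/(2\gamma)$. So the combined rule is in $\mathcal C_\gamma$, and it does not depend on the profile.

Take $r=4T_0$, and consider consecutive blocks of $r$ samples after age $T_0$. On each block, the left side of (24) has mean at least $\mu n_{T_0}\sqrt{r/L}\ge\sqrt{8\log\gamma}$, which exceeds the threshold. Each block therefore raises an alarm independently with probability at least $1/2$. So the delay of the combined rule is at most $9T_0$. By Theorem 1 it is also at most $2T^*+5R$, where $T^*$ is computed with $2\gamma$ and $R\le C_2\mu^{-2}$ for an absolute constant $C_2$.

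Let $C\ge C_2$ and $T=T(I_C)$. One of the two terms of $I_C$ contributes at least $\frac12\log\gamma$ to $\sum_{t\le T}I_C(n_t)$.

- If the first term does, then $T_0\le4T$ by (F2), and the delay is at most $36T$.
- If the second term does, then $\sum_{t\le T}n_t\mathbf 1\{n_t\ge R\}\ge\frac12\mu^{-4}\log\gamma$. Since $R^2\log(8\gamma L)\le3C_2^2\mu^{-4}\log\gamma$, (F2) gives $T^*\le\lceil6C_2^2\rceil T$. Also $R\le n_T\le T$, because $m=1$. The delay is at most $(2\lceil6C_2^2\rceil+5)T$.

Taking $C$ larger than both factors completes the proof. $\blacksquare$
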